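# MINIMAX ESTIMATION OF PIECEWISE SMOOTH TRANSPORT MAPS WITHOUT CURVATURE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $C^\alpha$ optimal transport map in dimension $d$ can be estimated from $n$ samples with squared error about $n^{-2\alpha/(2\alpha-2+d)}$. The known proofs, including that of Vacher, Muzellec, Bach, Vialard and Rudi for their kernel Sum-of-Squares estimator, require the map to be bi-Lipschitz. This excludes targets that are lower dimensional or disconnected. We show that for an unknown log-concave source on the cube, with Lipschitz log-density, both Lipschitz conditions can be removed. For all $\alpha>1$ and $d\ge2$, the same exponent is attained in $L^2$ for smooth maps with arbitrarily degenerate Jacobian. It is also attained in $L^1$ for piecewise smooth maps, which may be both degenerate and discontinuous. The main step is a new stability theorem: if several convex potentials are uniformly $\varepsilon$-close, then the Brenier potential of any mixture of their targets is uniformly $\varepsilon^{1-o(1)}$-close to them.

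**Key words.** Optimal transport, minimax estimation, semi-dual, log-concave measures

**MSC codes.** 62G05, 49Q22

## 1. Introduction.

Let $\mu$ be an absolutely continuous probability measure on a convex body $\Omega\subset\mathbb R^d$, and let $\nu$ be a compactly supported probability measure. By Brenier's theorem [5], the problem

$$\inf_{T_\#\mu=\nu}\int\|x-T(x)\|^2\,d\mu(x)$$

has a unique solution $T_0=\nabla f_0$, with $f_0$ convex. We want to estimate $T_0$ from independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$.

Smoothness of $T_0$ tempers the curse of dimension. The sharp form of this statement is known under the curvature bounds

$$c\,I\preceq\nabla^2f_0\preceq C\,I. \tag{1.1}$$

These force $\nu$ to be a full-dimensional, connected deformation of $\mu$. In generative modeling and dimensionality reduction, however, the source is a simple reference measure and the target may consist of several low-dimensional pieces. Then both inequalities in (1.1) fail, which leads to the following question:

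*Does smoothness give the same rate when the transport map can collapse directions and jump across unknown interfaces?*

### 1.1. Related works.

Hütter and Rigollet [16] showed that under (1.1), the minimax squared $L^2$ error for $C^\alpha$ maps is $n^{-2\alpha/(2\alpha-2+d)}$ up to logarithms. Plug-in estimators reach this rate when the densities are also smooth [2, 20]. Vacher, Muzellec, Bach, Vialard and Rudi [25] reach it in polynomial time for large $\alpha$, assuming a non-singular Jacobian. Their analysis of the semi-dual, with a Legendre transform restricted to the support, is our starting point.

Without the lower bound in (1.1), Theorem 1 of Divol, Niles-Weed and Pooladian [11] gives the exponent

$$\min\Big(\frac{\alpha+1}{d},\ \frac{2(\alpha+1)}{2(\alpha+1)+d}\Big). \tag{1.2}$$

See [12] for extensions to unbounded supports. The exponent (1.2) is strictly smaller than $2\alpha/(2\alpha-2+d)$ unless $d=2\alpha+2$. For $d\gg\alpha\gg1$ it is about half as large.

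Without the upper bound in (1.1), the minimax rate is known for finitely supported targets [23]. General guarantees that do not exploit smoothness are given in [7], and the statistical effect of instability is studied in [1]. To our knowledge, no sharp rate was available for piecewise smooth maps.

The stability of Brenier potentials has been studied in terms of the Wasserstein distance between targets, notably by Delalande and Mérigot [10] and by Letrouit and Manole [19]. Potentials at uniform distance $\varepsilon$ can have targets at Wasserstein distance $\sqrt\varepsilon$. So even a Lipschitz bound of that type does not give the estimate needed here.

### 1.2. Contributions.

Our main result is stated informally below and precisely in Theorem 4.4.

THEOREM 1.1. *Let $d\ge2$ and $\alpha>1$. Suppose that $\mu$ is an unknown log-concave measure on $[0,1]^d$ with Lipschitz log-density. Suppose that the convex potential $f_0$ is the maximum of $K$ functions of class $C^{\alpha+1}$. There is an estimator such that*

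$$\mathbb E\,\|\hat T_n-T_0\|^2_{L^p(\mu)}\le n^{-\frac{2\alpha}{2\alpha-2+d}+o(1)},$$

*where $p=2$ if $K=1$, and $p=1$ for any fixed $K$. In both cases the exponent is optimal.*

Nothing is assumed on the rank of the Jacobian, the size of the jumps, the transversality of the interfaces or the masses of the pieces.

The difficult regime is $d>2\alpha+2$, where the class of potentials has to be discretized at some precision $\varepsilon$. Under (1.1), the resulting bias of the semi-dual is quadratic in the error on the gradient. Without (1.1) it can be of order $\varepsilon$, which accounts for the first exponent in (1.2).

We remove this bias by adding a corrector of size $\varepsilon^{1-o(1)}$ to each comparison between two candidates. By duality, such correctors exist if uniform balls of potentials are nearly stable under mixing of the targets. We prove this stability in Theorem 3.1, which needs no smoothness.

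The result is statistical: unlike the estimator of [25], ours is not known to be computable in polynomial time. For $K\ge2$, Theorem 1.1 also bounds the squared $L^2$ error by $n^{-\alpha/(2\alpha-2+d)+o(1)}$, and we do not claim that this bound is optimal.

### 1.3. Outline of the paper.

Section 2 gives the background and the assumptions. Section 3 proves the stability theorem for mixtures. Section 4 constructs the estimator and derives its rate. Three supporting proofs are in Appendix A.

## 2. Preliminaries and background.

We write $s=\alpha+1$ and $\operatorname{osc}g=\sup g-\inf g$. Constants, including those hidden in $\lesssim$, depend only on the fixed parameters of the statement at hand.

### 2.1. The semi-dual.

As in [25], the Legendre transform is restricted to the support: $G^*(y)=\max_{x\in\Omega}\,(x\cdot y-G(x))$. Thus $\nabla G^*$ takes values in $\Omega$, and $\|F^*-G^*\|_\infty\le\|F-G\|_\infty$. The semi-dual of the pair $P=(\mu,\nu)$ is

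$$J_P(G)=\langle G,\mu\rangle+\langle G^*,\nu\rangle .$$

For convex Lipschitz functions $F,G$ on $\Omega$, define almost everywhere

$$\gamma_{F,G}(x)=G(x)+G^*(\nabla F(x))-x\cdot\nabla F(x)\ \ge0 .$$

If $\nu=(\nabla F)_\#\mu$, the Fenchel–Young equality gives

$$J_P(G)-J_P(F)=\int\gamma_{F,G}\,d\mu . \tag{2.1}$$

### 2.2. Classical tools.

We use the following facts. Hessians are understood in the sense of Alexandrov.

**(F1)** Two gradients of convex functions that push an absolutely continuous measure to the same measure agree almost everywhere for it [21]. If $\mu$ has a positive density on $\Omega$, the Brenier potential $F$ is unique up to a constant, and the convex minimizers of $J_P$ are exactly the Brenier potentials [5].

**(F2)** If $\mu$ and $\nu$ have densities $p$ and $q$, then $\nabla F^*$ is the a.e. inverse of $\nabla F$. Moreover $q=p(\nabla F^*)\det\nabla^2F^*$ holds $\nu$-a.e. [22, Section 4].

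**(F3)** For $k$ convex and $H\ge0$ Borel, $\int H(\nabla k)\det\nabla^2k\,dy\le\int H\,dx$ [22, Section 4].

**(F4)** Let $A$ be a compact convex set and $B$ a convex set. If $\Phi$ is concave and upper semicontinuous in $a\in A$ and convex in $b\in B$, then $\max_A\inf_B\Phi=\inf_B\max_A\Phi$ [14].

### 2.3. Assumptions.

In the statistical results, $\Omega=[0,1]^d$, $d\ge2$ and $\alpha>1$.

*Assumption 2.1.* The source belongs to the class $\mathcal L$ of probability measures $e^{-V}dx$ on $\Omega$, with $V$ convex and $L$-Lipschitz.

*Assumption 2.2.* The target is $\nu=(\nabla f_0)_\#\mu$, where $f_0$ belongs to

$$\mathcal F_K=\Big\{f\text{ convex on }\Omega:\ f=\max_{1\le k\le K}f^{(k)},\ \ \|f^{(k)}\|_{C^s(\Omega)}\le1\Big\}.$$

Here $C^s$ is the Hölder space, and the radius $1$ only fixes the scale of the target. Densities in $\mathcal L$ are bounded above and below, and functions in $\mathcal F_K$ are uniformly Lipschitz. By the entropy bound for Hölder balls [26, Theorem 2.7.1], $\mathcal F_K$ has a uniform $t$-net of log-cardinality $O(t^{-d/s})$.

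## 3. The Brenier potential of a mixture.

In this section $\Omega$ is any convex body.

THEOREM 3.1. *Fix $M,c_0>0$. Let $\varepsilon>0$ be small enough, and put $\delta=e^{-\sqrt{\log(1/\varepsilon)}}$. Consider a finite family $(\mu_\theta,f_\theta)$ with probability weights $\pi_\theta$, and a function $f$, such that:*

1. *each $\mu_\theta$ is a probability measure on $\Omega$ with a log-concave density $p_\theta\ge c_0$, and $p_\theta\le e^\delta p_{\theta'}$ for all $\theta,\theta'$;*
2. *$f$ and the $f_\theta$ are convex and $M$-Lipschitz, and $\|f_\theta-f\|_\infty\le\varepsilon$.*

*Then the Brenier potential $F$ from $\bar\mu=\sum\pi_\theta\mu_\theta$ to $\bar\nu=\sum\pi_\theta(\nabla f_\theta)_\#\mu_\theta$ satisfies*

$$\operatorname{osc}(F-f)\le\Lambda(\varepsilon)\,\varepsilon,\qquad \Lambda(\varepsilon)=e^{C\sqrt{\log(1/\varepsilon)}},$$

*where $C$ depends only on $\Omega,M,c_0$.*

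*Remark 3.2.* Two-sided density bounds cannot replace log-concavity here. On $[0,1]$, take $p(x)\propto\exp(\sin(2x/h))$ with $1/(2\pi h)$ an integer. Define $f_\pm$ by $(f_\pm')^{-1}(y)=y\pm ch\sin(y/h)$, with $c$ small. Both potentials are within $O(h^2)$ of $x^2/2$. Averaging the distribution functions of their targets gives

$$(F')^{-1}(y)=y+c^2h\sin^2(y/h)\cos(2y/h)+O(c^3h).$$

The second term has nonzero mean, so $\operatorname{osc}(F-x^2/2)$ is of order $h$.

To prove Theorem 3.1, we may assume that $\bar\nu$ has a density. Indeed, this holds after adding $t\|x\|^2/2$ to $f$ and to all the $f_\theta$. As $t\to0$, the corresponding normalized Brenier potentials are equi-Lipschitz, and every limit point is a Brenier potential for $(\bar\mu,\bar\nu)$.

Put

$$u=\max(f-F)-(f-F)\ \ge0 .$$

We must bound $\max u$. We will show that for every $r\ge8\varepsilon$,

$$\min\big\{\bar\mu(u<r),\ \bar\mu(u\ge1000r)\big\}\le C_1\Big(\frac\varepsilon r+\delta\Big)\,\bar\mu\big(r/4\le u<1000r\big), \tag{3.1}$$

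where $C_1$ is an absolute constant. Fix such an $r$, and set

$$R=1000r,\quad E=\{u<r\},\quad Z=\{u\ge R\},\quad W=\bar\mu(r/4\le u<R).$$

Let $\beta=\frac13\min\{\bar\mu(E),\bar\mu(Z)\}$. We may assume $\beta>0$.

### 3.1. A stationary pair.

Draw $\theta\sim\pi$ and then $X\sim\mu_\theta$. Let

$$Y=\nabla f_\theta(X),\qquad X'=\nabla F^*(Y),\qquad \Gamma=F(X)+F^*(Y)-X\cdot Y .$$

Both $X$ and $X'$ have law $\bar\mu$. Write $U=u(X)$ and $U'=u(X')$.

LEMMA 3.3. *We have $0\le\Gamma\le U-U'+2\varepsilon$ almost surely, and*

$$\mathbb E\big[\Gamma\,\mathbf 1_{r\le U<R}\big]\le6\varepsilon W .$$

*Proof.* Since $Y=\nabla F(X')$, we have $\Gamma=F(X)-F(X')+Y\cdot(X'-X)$. By convexity, $Y\cdot(X'-X)\le f_\theta(X')-f_\theta(X)$. This proves the first claim, and in particular $U'\le U+2\varepsilon$.

Let $\Pi$ be the projection of $\mathbb R$ onto $[r/2,R]$. Since $U$ and $U'$ have the same law,

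$$\mathbb E(\Pi U-\Pi U')_+=\mathbb E(\Pi U'-\Pi U)_+\le2\varepsilon\,\mathbb P(r/2-2\varepsilon<U<R)\le2\varepsilon W .$$

On $\{r\le U<R\}$ we have $(U-U')_+\le2(\Pi U-\Pi U')_+$, because $U'\ge0$. The second claim follows. ∎

### 3.2. Construction of a test function.

We move a mass $\beta$ from $E$ to $Z$, subject to capacity constraints. The construction is in the spirit of the obstacle problems of Caffarelli and McCann [6].

Put $\kappa=e^4$. Let $\mathcal W$ be the set of functions $\omega$ on $\Omega$ such that

$$\tfrac12\le\omega\le1\text{ on }E,\qquad 1\le\omega\le\kappa\text{ on }Z,\qquad\omega=1\text{ elsewhere},$$

$$\int_E(1-\omega)\,d\bar\mu=\int_Z(\omega-1)\,d\bar\mu=\beta .$$

For $\omega\in\mathcal W$, let $\nu_\omega=(\nabla F)_\#(\omega\bar\mu)$. This is a probability measure equivalent to $\bar\nu$.

LEMMA 3.4. *There exist $\omega\in\mathcal W$, a Brenier potential $G$ from $\bar\mu$ to $\nu_\omega$, and numbers $a,b$ with the following properties. Put*

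$$\psi=G^*-F^*,\qquad\varphi=\psi\circ\nabla F,\qquad S=\nabla G^*\circ\nabla F .$$

*Then, almost everywhere:*

1. *$\omega=\kappa$ on $Z\cap\{\varphi>a\}$, and $\omega=\frac12$ on $E\cap\{\varphi<b\}$;*
2. *$a\le\varphi\le b$;*
3. *$S(x)=x$ outside $A=\{a<\varphi<b\}$.*

*Proof.* Consider

$$\Phi(\omega,G)=\int G\,d\bar\mu+\int(G^*-F^*)\,d\nu_\omega ,$$

where $G$ ranges over the convex $M$-Lipschitz functions that vanish at a fixed point. This set is convex and compact for the uniform norm. The set $\mathcal W$ is nonempty, convex and weakly compact in $L^2(\bar\mu)$. The function $\Phi$ is affine and continuous in $\omega$, and convex and continuous in $G$. By (F4), it has a saddle point $(\omega,G)$.

Since $G$ is a minimizer, it is a Brenier potential from $\bar\mu$ to $\nu_\omega$. Since $\omega$ maximizes $\int\varphi\,\omega\,d\bar\mu$ over $\mathcal W$, it adds mass where $\varphi$ is largest on $Z$ and removes mass where $\varphi$ is smallest on $E$. So there are thresholds $a,b$ for which property 1 holds, and also

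$$\omega\le1\text{ on }\{\varphi<a\},\qquad\omega\ge1\text{ on }\{\varphi>b\}. \tag{3.2}$$

The Fenchel–Young inequality gives, almost everywhere,

$$\psi\circ\nabla G\le F-G\le\varphi .$$

With $O=\{F-G<a\}$, we get $\{\varphi<a\}\subset O\subset\{\psi\circ\nabla G<a\}$. The first set has mass $\bar\nu(\psi<a)$. The last has mass $\nu_\omega(\psi<a)$, which is no larger by (3.2). Hence the three sets agree a.e., and $\omega=1$ on $O$.

It follows that $\nabla F$ and $\nabla G$ both push $\bar\mu|_O$ to $\bar\nu|_{\{\psi<a\}}$. By (F1), they agree a.e. on $O$. The Lipschitz function $(a-F+G)_+$ thus has zero gradient on $\Omega$, so $O$ is either empty or all of $\Omega$. The second case would give $\omega\equiv1$, contradicting $\beta>0$. Therefore $\varphi\ge a$.

The same argument, applied to $\{\psi\circ\nabla G>b\}\subset\{F-G>b\}\subset\{\varphi>b\}$, gives $\varphi\le b$.

Finally, $S(x)-x=\nabla\psi(\nabla F(x))$. The gradient of a Lipschitz function vanishes a.e. on each level set, and $\bar\nu$ has a density. This proves property 3. ∎

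The next lemma is the only step that uses log-concavity. It is a weighted form of the displacement convexity argument of McCann [22] and Cordero-Erausquin [8].

LEMMA 3.5. *For every $\theta$ and every Lipschitz function $v\ge0$ on $\Omega$,*

$$-\int\nabla v\cdot(S-\mathrm{id})\,d\mu_\theta\ \ge\ \int v\,\big(\log\omega-2\delta\mathbf 1_A\big)\,d\mu_\theta .$$

*Proof.* Let $\bar p$ be the density of $\bar\mu$, and write $y=\nabla F(x)$. Applying (F2) to $F$ and to $G$ gives

$$j(x):=\frac{p_\theta(S(x))\det\nabla^2G^*(y)}{p_\theta(x)\det\nabla^2F^*(y)}=\omega(x)\,\frac{(p_\theta/\bar p)(S(x))}{(p_\theta/\bar p)(x)} .$$

So $\log j$ is bounded, and $\log j\ge\log\omega-2\delta\mathbf 1_A$.

For $t\in[0,1]$, apply (F3) to $k_t=(1-t)F^*+tG^*$ and $H=vp_\theta$. Both $p_\theta$ and the determinant are log-concave, so

$$\int v\,d\mu_\theta\ \ge\ \int (vp_\theta)(\nabla k_t)\det\nabla^2k_t\,dy\ \ge\ \int v\big((1-t)x+tS(x)\big)\,j(x)^t\,d\mu_\theta(x).$$

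In the last step we restricted the integral to the set where the density of $\bar\nu$ is positive, and changed variables by (F2). The outer terms are equal at $t=0$. Differentiating there, by dominated convergence, gives the claim. ∎

### 3.3. Proof of Theorem 3.1.

The proof has four steps: 1) we test the identity in law of $X$ and $X'$ with $\varphi$; 2) we bound the linear term; 3) we bound the remainder, which gives (3.1); 4) we iterate (3.1).

**1)** Let $u_\theta=u+f-f_\theta+\varepsilon$. Then $u\le u_\theta\le u+2\varepsilon$ and $Y-\nabla F(X)=-\nabla u_\theta(X)$. Define $\mathcal R$ by

$$\varphi(X')-\varphi(X)=-\nabla u_\theta(X)\cdot(S(X)-X)+\mathcal R .$$

Since $X$ and $X'$ have the same law,

$$0=\mathbb E\big[-\nabla u_\theta(X)\cdot(S(X)-X)\big]+\mathbb E\,\mathcal R . \tag{3.3}$$

The variable $\mathcal R$ is the first-order Taylor remainder of $G^*-F^*$ between $\nabla F(X)$ and $Y$. The remainder of $G^*$ is nonnegative, and that of $F^*$ equals $\Gamma$. Hence $\mathcal R\ge-\Gamma$.

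**2)** Apply Lemma 3.5 with $v=u_\theta$, and average over $\theta$. We may assume $2\delta\le1$. We bound the integrand on three sets.

- On $E$, we have $u_\theta\le2r$, $\log\omega\ge-2(1-\omega)$ and $\mathbf 1_A\le2(1-\omega)$.
- On $\{r\le u<R\}$, we have $u_\theta\le2R$ and $\omega=1$.
- On $Z$, put $\sigma=(\omega-1)/(\kappa-1)$. Then $\log\omega\ge4\sigma$ by concavity, and $\mathbf 1_A\le\sigma$.

The first expectation in (3.3) is therefore at least

$$-8r\beta-4\delta RW+3\int_Zu\,\sigma\,d\bar\mu . \tag{3.4}$$

**3)** We bound $\mathbb E\,\mathcal R$ according to the position of $X$.

Suppose $X\in Z$. If $\varphi(X)=a$, then $\mathcal R=\varphi(X')-a\ge0$. Otherwise $\sigma(X)=1$ and $\mathcal R\ge-\Gamma\ge-2U$. This case contributes at least $-2\int_Zu\sigma\,d\bar\mu$.

The event $\{r\le U<R\}$ contributes at least $-6\varepsilon W$, by Lemma 3.3.

Suppose $X\in E$ and $X'\notin E$. Then $U<r\le U'$, so $\Gamma\le2\varepsilon$ and $U\ge r-2\varepsilon$. This case contributes at least $-2\varepsilon W$.

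Suppose finally that $X,X'\in E$. If $\varphi(X)=\varphi(X')=b$, then $\mathcal R=0$. Otherwise one of the two points lies in $E\cap\{\omega=\frac12\}$, which has probability at most $4\beta$. Since $\Gamma\le2r$ here, this case contributes at least $-8r\beta$.

We add these bounds to (3.4), and use $\int_Zu\sigma\,d\bar\mu\ge R\beta/(\kappa-1)\ge18r\beta$. Equation (3.3) becomes

$$0\ge18r\beta-16r\beta-(8\varepsilon+4\delta R)\,W .$$

This proves (3.1).

**4)** We iterate over level sets, as in the uniform estimates of De Giorgi type for Monge–Ampère equations [17]. Put $q=2C_1\delta$ and

$$r_j=4000^j\,\varepsilon/\delta,\qquad m_j^-=\bar\mu(u<r_j),\qquad m_j^+=\bar\mu(u\ge1000r_j).$$

For $j\ge0$, inequality (3.1) implies

$$\min(m_j^-,m_j^+)\le q\,\min(m_{j+1}^-,m_{j-1}^+).$$

Because $u$ is Lipschitz, every $x\in\Omega$ has a neighborhood of mass at least $c\varepsilon^d$ on which $|u-u(x)|\le\varepsilon$. In particular $m_0^-\ge c\varepsilon^d$. Let $N$ be the least integer with $q^N<c\varepsilon^d$. Then $N\lesssim\sqrt{\log(1/\varepsilon)}$.

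If $m_j^-\le m_j^+$ for all $j<N$, then $m_0^-\le q^N$, which is impossible. By monotonicity, $m_j^->m_j^+$ for all $j\ge N$. For those $j$ we have $m_j^+\le q\,m_{j-1}^+$, so $m_{2N}^+<c\varepsilon^d$. This forces

$$\max u\le1000\,r_{2N}+\varepsilon\le\Lambda(\varepsilon)\,\varepsilon .\qquad∎$$

## 4. Statistical rates.

We need three ingredients: a growth bound for the semi-dual that survives uniform perturbations, robust tests built from Theorem 3.1, and a localized concentration bound for the regime $s>d/2$.

### 4.1. Growth of the semi-dual.

Potentials of mixtures need not be smooth. We therefore need a growth bound for convex functions that are only close to $\mathcal F_K$.

PROPOSITION 4.1. *Let $f,\tilde f\in\mathcal F_K$, and let $F,\tilde F$ be convex and $M$-Lipschitz on $\Omega$. Suppose that $\|F-f\|_\infty\le\eta$ and $\|\tilde F-\tilde f\|_\infty\le\eta$, with $\eta\ge0$ small enough. Then*

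$$\|\nabla\tilde f-\nabla f\|_{L^p(\Omega)}^2\lesssim\int_\Omega\gamma_{F,\tilde F}\,dx+\eta^{2\alpha/s}$$

*holds for $p=1$. If $K=1$, it also holds for $p=2$.*

The proof is in Appendix A.1. For $\eta=0$ and $K=1$, this is the inequality of [25, Proposition 3.3] without its boundary layer, in the setting of smooth potentials on the cube.

### 4.2. Robust tests.

The following estimator uses the tests between convex hulls of Le Cam [18] and Birgé [3]. Its new feature is that each test can be taken uniformly close to a difference of semi-duals, so that the tests can be chained.

PROPOSITION 4.2. *Let $\mathcal F$ be a class of convex $M$-Lipschitz functions on $\Omega$, bounded by $1$. Suppose it has uniform $t$-nets of log-cardinality at most $H(t)$, where $H\ge1$ is nonincreasing. Let $\varepsilon=n^{-\xi}$ for a fixed $\xi>0$, and put $\eta=\Lambda(\varepsilon)\varepsilon$.*

*Let $\varrho$ be a bounded pseudo-distance on $\mathcal F$, and let $\zeta\ge0$. Suppose that*

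$$\varrho(f,\tilde f)^2\lesssim\int_\Omega\gamma_{F,\tilde F}\,dx+\zeta \tag{4.1}$$

*whenever $F,\tilde F$ are convex, $M$-Lipschitz and uniformly within $\eta$ of $f,\tilde f$. Then there is an estimator $\hat f$ such that, for all $\mu\in\mathcal L$ and $f_0\in\mathcal F$,*

$$\mathbb E\,\varrho(\hat f,f_0)^2\lesssim\zeta+\frac1{\sqrt n}\Big(\int_\varepsilon^1\sqrt{H(t)}\,dt+\eta\sqrt{H(\varepsilon)}\Big).$$

*Proof.* We may assume that $n$ is large.

**1) The source.** Use half of the $X_i$ to form a histogram $\hat p$ with bins of side about $n^{-1/(d+2)}$. Let $\mathcal M$ be the set of measures in $\mathcal L$ whose density is uniformly within $n^{-1/(d+3)}$ of $\hat p$. By Bernstein's inequality, $\mu\in\mathcal M$ with probability $1-O(1/n)$. We condition on a histogram for which this holds. Any finite family in $\mathcal M$ then satisfies condition 1 of Theorem 3.1.

**2) The tests.** Let $\mathcal N\subset\mathcal F$ be an $\varepsilon$-net with $\log|\mathcal N|\le H(\varepsilon)$. For $f\in\mathcal N$, let $\mathcal H(f)$ be the convex hull of the pairs

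$$\big(\mu',(\nabla f')_\#\mu'\big),\qquad\mu'\in\mathcal M,\quad f'\in\mathcal F,\quad\|f'-f\|_\infty\le\varepsilon .$$

By Theorem 3.1, each $P\in\mathcal H(f)$ has a Brenier potential $F_P$ with $\|F_P-f\|_\infty\le\eta$.

For a pair of functions $\tau=(\tau_1,\tau_2)$ and a pair of measures $P=(P_1,P_2)$, write $P\tau=\langle\tau_1,P_1\rangle+\langle\tau_2,P_2\rangle$.

Fix distinct $f,\tilde f\in\mathcal N$. Let $\mathcal T$ be the set of pairs $\tau$ such that $\tau_1$ is $2M$-Lipschitz on $\Omega$, $\tau_2$ is $2\sqrt d$-Lipschitz on the closed ball of radius $M$, and

$$\|\tau_1-(\tilde f-f)\|_\infty\le2\eta,\qquad\|\tau_2-(\tilde f^*-f^*)\|_\infty\le2\eta . \tag{4.2}$$

This set is convex and compact. Take $P\in\mathcal H(f)$ and $\tilde P\in\mathcal H(\tilde f)$. The pair $\tau=(F_{\tilde P}-F_P,\ F_{\tilde P}^*-F_P^*)$ belongs to $\mathcal T$, and

$$(P-\tilde P)\tau=\big[J_P(F_{\tilde P})-J_P(F_P)\big]+\big[J_{\tilde P}(F_P)-J_{\tilde P}(F_{\tilde P})\big].$$

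The second bracket is nonnegative. By (2.1) and (4.1), the first is at least

$$\Delta(f,\tilde f):=c\,\varrho(f,\tilde f)^2-C\zeta .$$

By (F4), a single $\tau_{f,\tilde f}\in\mathcal T$ satisfies $(P-\tilde P)\tau_{f,\tilde f}\ge\Delta$ for all $P$ and $\tilde P$. So there is a threshold $t_{f,\tilde f}$ with

$$P\tau_{f,\tilde f}\ge t_{f,\tilde f}+\Delta/2\ \text{ on }\mathcal H(f),\qquad \tilde P\tau_{f,\tilde f}\le t_{f,\tilde f}-\Delta/2\ \text{ on }\mathcal H(\tilde f).$$

We choose these objects antisymmetrically in $(f,\tilde f)$.

**3) The estimator.** Let $\hat P$ be the pair of empirical measures of the remaining observations. Say that $\tilde f$ *beats* $f$ if $\hat P\tau_{f,\tilde f}\le t_{f,\tilde f}$. Of any two distinct candidates, at least one beats the other. Define

$$\hat f\in\arg\min_{f\in\mathcal N}D(f),\qquad D(f)=\max\{\varrho(f,\tilde f):\tilde f\text{ beats }f\},$$

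with $\max\emptyset=0$.

Let $P_0=(\mu,\nu)$, and choose $f\in\mathcal N$ within $\varepsilon$ of $f_0$. Then $P_0\in\mathcal H(f)$. Put

$$\Xi=\max_{\tilde f\ne f}\big|(\hat P-P_0)\tau_{f,\tilde f}\big| .$$

If $\tilde f$ beats $f$, then $\Delta(f,\tilde f)\le2\Xi$. Hence $D(f)^2\lesssim\Xi+\zeta$. Also $\varrho(\hat f,f)\le\max(D(\hat f),D(f))=D(f)$. Finally, (4.1) with $F=\tilde F=f_0$ gives $\varrho(f,f_0)^2\lesssim\zeta$. Therefore $\varrho(\hat f,f_0)^2\lesssim\Xi+\zeta$.

**4) The noise.** By (4.2), each $\tau_{f,\tilde f}$ is the sum of $(\tilde f-f,\tilde f^*-f^*)$ and a corrector bounded by $2\eta$. There are at most $e^{H(\varepsilon)}$ correctors. By Hoeffding's inequality, they contribute $O(\eta\sqrt{H(\varepsilon)/n})$ to $\mathbb E\,\Xi$.

The Legendre transform does not increase uniform distances. Dudley's chaining, stopped at scale $\varepsilon$, therefore bounds the remaining contribution by

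$$Cn^{-1/2}\Big(\int_\varepsilon^1\sqrt{H(t)}\,dt+\varepsilon\sqrt{H(\varepsilon)}\Big).\qquad∎$$

### 4.3. Localized concentration.

When $s>d/2$, the entropy integral converges and the target rate is faster than $n^{-1/2}$. No corrector is needed in this regime, but the noise must be localized. The potentials have kinks, so the Gagliardo–Nirenberg argument of [25] is not available. We use Prékopa's theorem on small cubes instead.

PROPOSITION 4.3. *Suppose $s>d/2$. Let $\hat f$ minimize the empirical semi-dual over a finite $1/n$-net of $\mathcal F_K$. Under Assumptions 2.1 and 2.2, with probability $1-O(1/n)$,*

$$\int\gamma_{f_0,\hat f}\,d\mu\lesssim(\log n)^C\,n^{-\frac{2\alpha}{2\alpha-2+d}} .$$

The proof is in Appendix A.2.

### 4.4. Proof of the main result.

THEOREM 4.4. *Let $d\ge2$, $\alpha>1$, $K\ge1$ and $L\ge0$. Let $p=1$, or let $p=2$ and $K=1$. There are $c,C>0$, depending only on $d,\alpha,K,L$, such that for all $n\ge2$,*

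$$c\,n^{-\frac{2\alpha}{2\alpha-2+d}}\ \le\ \inf_{\hat T_n}\ \sup_{\mu\in\mathcal L,\ f_0\in\mathcal F_K}\mathbb E\,\|\hat T_n-\nabla f_0\|^2_{L^p(\mu)}\ \le\ Ce^{C\sqrt{\log n}}\,n^{-\frac{2\alpha}{2\alpha-2+d}} .$$

*If $d<2\alpha+2$, the factor $e^{C\sqrt{\log n}}$ can be replaced by $(\log n)^C$.*

*Proof.* The lower bound is proved in Appendix A.3. For the upper bound we take $\hat T_n=\nabla\hat f$, and use that the norms of $L^p(\mu)$ and $L^p(\Omega)$ are comparable.

If $s>d/2$, combine Proposition 4.3 with Proposition 4.1 for $\eta=0$. The exceptional event contributes $O(1/n)$, which is within the bound because $d\ge2$.

If $s\le d/2$, put $h=n^{-1/(2\alpha-2+d)}$ and $\varepsilon=h^s$. By Proposition 4.1, condition (4.1) holds with

$$\varrho(f,\tilde f)=\|\nabla f-\nabla\tilde f\|_{L^p(\Omega)},\qquad\zeta=\big(\Lambda(\varepsilon)\varepsilon\big)^{2\alpha/s}\le\Lambda(\varepsilon)^2h^{2\alpha}.$$

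We apply Proposition 4.2 with $H(t)=Ct^{-d/s}$. The stochastic term is at most

$$C\big(\log n+\Lambda(\varepsilon)\big)\frac{h^{s-d/2}}{\sqrt n}=C\big(\log n+\Lambda(\varepsilon)\big)\,h^{2\alpha}.$$

Since $\Lambda(\varepsilon)\le e^{C\sqrt{\log n}}$, the result follows. ∎

## Appendix A. Additional results.

### A.1. Proof of Proposition 4.1.

It suffices to treat $\eta>0$. Put

$$g=\tilde f-f,\qquad G=\tilde F-F,\qquad\gamma=\gamma_{F,\tilde F},\qquad\ell=1/\lceil\eta^{-1/s}\rceil .$$

Since $s>2$, we have $\sqrt\eta=o(\ell)$. We work on almost every line parallel to a coordinate axis, identified with $[0,1]$, and then integrate over the lines.

As in [25, Proposition 3.3], we test the Legendre transform at a shifted point $x+v\in[0,1]$:

$$\gamma(x)\ge\tilde F(x)-\tilde F(x+v)+vF'(x). \tag{A.1}$$

Taking $v=\pm\rho$ with the better sign gives

$$\gamma(x)\ge\rho|G'(x)|-\big[\tilde F(x+\rho)+\tilde F(x-\rho)-2\tilde F(x)\big].$$

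Consequently, for an interval $I$ whose $\rho$-neighborhood $I^\rho$ lies in $[0,1]$,

$$\int_I\gamma\ \ge\ \rho\int_I|G'|-\rho^2\operatorname{osc}_{I^\rho}\tilde F' . \tag{A.2}$$

**The case $p=1$.** With $I=[\rho,1-\rho]$, inequality (A.2) gives $\int_0^1|G'|\le\rho^{-1}\int_0^1\gamma+C\rho$. Integrating over the lines and optimizing in $\rho$,

$$\|\nabla G\|_{L^1}^2\lesssim\int_\Omega\gamma . \tag{A.3}$$

Now cut each line into intervals $I$ of length $\ell$. On $I$, replace each branch $f^{(k)}$ by its Taylor polynomial $q^{(k)}$, and let $q=\max_kq^{(k)}$. We claim that

$$\|f-q\|_{L^\infty(I)}+\int_I|f'-q'|\lesssim\ell^s .$$

Each branch is approximated within $C\ell^s$, and its derivative within $C\ell^\alpha$. Where $f$ and $q$ use different branches $k$ and $k'$, the polynomial $P=q^{(k)}-q^{(k')}$ satisfies $|P|\le C\ell^s$. The integral of $|P'|$ over that set is $O(\ell^s)$, because $P$ has boundedly many monotone pieces. This proves the claim.

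Define $\tilde q$ from $\tilde f$ in the same way. The function $\tilde q-q$ also has boundedly many monotone pieces, and it is within $C\ell^s$ of $G$. Therefore

$$\int_I|g'|\lesssim\operatorname{osc}_I(\tilde q-q)+\ell^s\lesssim\int_I|G'|+\ell^s .$$

Summing gives $\|\nabla g\|_{L^1}\lesssim\|\nabla G\|_{L^1}+\ell^\alpha$. We conclude with (A.3).

**The case $K=1$, $p=2$.** Let $w=|g'|$ and $m(x)=\min(x,1-x)$. Let $L_0\ge1$ be a constant bounding both $w$ and its Lipschitz constant. We first show that

$$\int_0^1w^2\lesssim\int_0^1w\min(w,m). \tag{A.4}$$

This holds pointwise where $w\le2L_0m$. Any other point $x\le1/2$ satisfies $x\le w(0)/L_0$ and $w(x)\le2w(0)$, so these points contribute $O(w(0)^3)$ to the left side. The interval $[w(0)/(4L_0),\,w(0)/(2L_0)]$ contributes at least $c\,w(0)^3$ to the right side. The other endpoint is treated symmetrically.

Next, consider a point where $\min(w,m)\ge\ell$. Convexity of $F$ and difference quotients at scale $\sqrt\eta$ give $|F'-f'|\lesssim\sqrt\eta$. By (A.1),

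$$\gamma\ge|v|w-Cv^2-C|v|\sqrt\eta-2\eta .$$

Choosing $|v|=c\min(w,m)$ yields $\gamma\gtrsim w\min(w,m)$. At all other points, $w\min(w,m)\le w\min(w,\ell)$.

In view of (A.4), it remains to prove, for each interval $I$ of length $\ell$, that

$$\int_Iw\min(w,\ell)\lesssim\int_I\gamma+\ell^{2\alpha+1}. \tag{A.5}$$

Let $b=\sup_Iw$, and let $I_0$ be the middle half of $I$. Taylor approximation and the equivalence of norms on polynomials give

$$\ell b\lesssim\operatorname{osc}_{I_0}g+\ell^s\lesssim\int_{I_0}|G'|+\ell^s .$$

If $b\le C\ell^\alpha$, then (A.5) is immediate. Otherwise $\int_{I_0}|G'|\gtrsim\ell b$. On the middle three quarters of $I$, we have $\operatorname{osc}\tilde F'\lesssim\ell+\sqrt\eta\lesssim\ell$. Applying (A.2) to $I_0$ with $\rho=c\min(b,\ell)$ gives $\int_I\gamma\gtrsim\ell b\min(b,\ell)$, which proves (A.5). ∎

### A.2. Proof of Proposition 4.3.

We begin with a local variance inequality. The argument is due to Bobkov and Ledoux [4]; see also [9, 10].

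LEMMA A.1. *Let $f_0,f$ be convex and Lipschitz on $\Omega$, and let $g=f-f_0$. Let $Q\subset\Omega$ be a cube. Suppose that $\operatorname{osc}_Qg\le\lambda$ and that $\operatorname{osc}_Q(f_0-l)\le\lambda$ for some affine function $l$. For $\mu\in\mathcal L$, the $\mu$-mean $g_Q$ of $g$ on $Q$ satisfies*

$$\int_Q(g-g_Q)^2\,d\mu\lesssim\lambda\int_Q\gamma_{f_0,f}\,d\mu .$$

*Proof.* Subtract $l$ from both functions. Take Legendre transforms over $Q$, which can only decrease $\gamma_{f_0,f}$.

The function $f_t=((1-t)f_0^*+tf^*)^*$ is jointly convex in $(t,x)$. Its derivative at $t=0$ is $g-\gamma_{f_0,f}$ a.e., and $|f_t-f_0|\le t\|g\|_\infty$. By Prékopa's theorem, $t\mapsto\log\int_Qe^{-f_t/\lambda}dx$ is concave. We compare its increment on $[0,1]$ with its derivative at $0$. For the probability measure $\pi\propto e^{-f_0/\lambda}\mathbf 1_Q\,dx$, this gives

$$\int\gamma_{f_0,f}\,d\pi\ \ge\ \int g\,d\pi+\lambda\log\int e^{-g/\lambda}d\pi\ \gtrsim\ \frac{\operatorname{Var}_\pi(g)}\lambda .$$

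The last step uses $\operatorname{osc}_Qg\le\lambda$. The measure $\pi$ is comparable to the normalized restriction of $\mu$ to $Q$, which concludes the proof. ∎

We turn to the proposition. Choose a dyadic $h\asymp n^{-1/(2\alpha-2+d)}$, so that

$$\frac{h^{2-d}}n\asymp\frac{h^{s-d/2}}{\sqrt n}\asymp h^{2\alpha},\qquad nh^d\gg\log n .$$

Write $Y_i=\nabla f_0(X_i')$ with $X_i'\sim\mu$. Let $\mu_n$ and $\mu_n'$ be the empirical measures of the $X_i$ and of the $X_i'$. For $f\in\mathcal F_K$, put

$$g=f-f_0,\qquad\gamma=\gamma_{f_0,f},\qquad\mathcal E=\langle\gamma,\mu\rangle,\qquad\Theta=h^{2\alpha}+h^\alpha\sqrt{\mathcal E}.$$

By (A.3), $\|\nabla g\|_{L^1}\lesssim\sqrt{\mathcal E}$. For $f=\hat f$, minimality gives

$$\langle\gamma,\mu_n'\rangle\le|\langle g,\mu_n-\mu_n'\rangle|+2/n . \tag{A.6}$$

All the bounds below hold uniformly over $f\in\mathcal F_K$, with probability $1-O(1/n)$.

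**1) The gap.** Changing $f$ uniformly by $t/4$ changes $\gamma$ by at most $t/2$. The multiplicative Chernoff bound on a $t/4$-net thus gives, for all dyadic $t\gtrsim h^{2\alpha}$,

$$\mu(\gamma>2t)\le2\mu_n'(\gamma>t)+C\,\frac{t^{-d/s}+\log n}n .$$

Since $s>d/2$ and $\alpha>1$, we have $h^{-2\alpha d/s}\lesssim n$. We multiply by $t$ and sum over the bounded range of $\gamma$, which yields

$$\mathcal E\lesssim\langle\gamma,\mu_n'\rangle+h^{2\alpha}\log n . \tag{A.7}$$

**2) Local oscillations.** Partition $\Omega$ into cubes $Q$ of side $h$. Extend $f$ and $f_0$ to convex Lipschitz functions on $\mathbb R^d$, and put

$$\lambda_Q=Ch\Big(h+\operatorname{diam}\partial f_0(Q)+\operatorname{diam}\partial f(Q)+h^{-d}\!\int_Q\|\nabla g\|\Big).$$

Lemma A.1 applies on $Q$ with $\lambda=\lambda_Q$.

The interior gradient estimate for convex functions and the Poincaré inequality in $BV$ [13, Sections 5.6 and 6.3] give $\operatorname{diam}\partial f(Q)\lesssim h^{1-d}(\Delta f)(3Q)$. The measure $\Delta f$ has bounded mass on bounded sets. The same holds for $f_0$, so

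$$\frac1n\sum_Q\lambda_Q\lesssim\frac{h^{2-d}+h^{1-d}\sqrt{\mathcal E}}n\lesssim\Theta . \tag{A.8}$$

**3) The linear term.** Define $q$ by replacing, on each $Q$, every branch of $f$ and of $f_0$ in $g=f-f_0$ by its Taylor polynomial. Let $\bar g=\sum_Qg_Q\mathbf 1_Q$. We decompose

$$g=(g-q)+\bar g+(q-\bar g).$$

The functions $g-q$ are bounded by $Ch^s$, and their uniform entropy at scale $t$ is $O(t^{-d/s}+h^{-d}\log(1/t))$. Dudley's bound and the bounded differences inequality give

$$|\langle g-q,\mu_n-\mu\rangle|\lesssim h^{s-d/2}\sqrt{\frac{\log n}n}\lesssim h^{2\alpha}\sqrt{\log n}.$$

Expand $\bar g$ in dyadic martingale differences. By the $L^1$ Poincaré inequality, the difference at scale $\rho\ge h$ has $L^1$ norm $O(\rho\|\nabla g\|_{L^1})$. On all cubes of that scale, the relative error of $\mu_n$ is $O\big(\sqrt{\log n/(n\rho^d)}\big)$. Since $d\ge2$, summing over the scales gives

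$$|\langle\bar g,\mu_n-\mu\rangle|\lesssim h^\alpha\sqrt{\mathcal E}\,(\log n)^{3/2}.$$

On each $Q$, the function $q-g_Q$ depends in a Lipschitz way on a bounded number of bounded parameters, and it is bounded by $C\lambda_Q$. Bernstein's inequality on an $n^{-2}$-net of these parameters gives

$$\big|\langle(q-g_Q)\mathbf 1_Q,\mu_n-\mu\rangle\big|\lesssim\|q-g_Q\|_{L^2(\mu|_Q)}\sqrt{\frac{\log n}n}+\lambda_Q\frac{\log n}n+n^{-2}.$$

By Lemma A.1, the square of the norm on the right is at most $C\lambda_Q\int_Q\gamma\,d\mu+Ch^{2s+d}$. We sum over $Q$ using the Cauchy–Schwarz inequality and (A.8). Together with the two previous bounds, this gives

$$|\langle g,\mu_n-\mu\rangle|\lesssim(\log n)^{3/2}\big(\sqrt{\mathcal E\Theta}+\Theta\big). \tag{A.9}$$

The same bound holds for $\mu_n'$.

**4) Conclusion.** For $f=\hat f$, inequalities (A.6), (A.7) and (A.9) give $\mathcal E\lesssim(\log n)^3\,\Theta$. Hence $\mathcal E\lesssim(\log n)^6h^{2\alpha}$. ∎

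### A.3. Proof of the lower bound.

This is the construction of [16], evaluated in $L^1$. Let $\mu$ be uniform, and let $h\asymp n^{-1/(2\alpha-2+d)}$ be the inverse of an integer. Let $\chi$ be a nonzero smooth function with compact support in $(0,1)^d$ and small $C^s$ norm. Let $x_j$ be the lower corners of the grid cubes of side $h$. For signs $\vartheta_j$, put

$$f_\vartheta(x)=c\Big(\frac{\|x\|^2}2+h^s\sum_j\vartheta_j\,\chi\Big(\frac{x-x_j}h\Big)\Big).$$

For $c$ small, $f_\vartheta\in\mathcal F_1\subset\mathcal F_K$.

The map $\nabla f_\vartheta/c$ sends each grid cube onto itself, with Jacobian determinant $1+O(h^{\alpha-1})$. Flipping one sign therefore changes the target by $O(h^{d+2\alpha-2})=O(1/n)$ in Kullback–Leibler divergence. It changes the map only on the corresponding cube, by at least $c'h^{\alpha+d}$ in $L^1$.

There are $h^{-d}$ signs. Assouad's lemma [24, Theorem 2.12] gives

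$$\max_\vartheta\ \mathbb E\,\|\hat T_n-\nabla f_\vartheta\|_{L^1(\mu)}\gtrsim h^\alpha$$

for every estimator. Jensen's inequality then gives the lower bound for both losses. ∎
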